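# Patience thresholds for re-stabilization in a large labor matching market

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a one-to-one labor market with $n$ workers, $n$ firms and independent, uniformly random, complete preferences. Starting from the firm-optimal stable matching, workers resign one at a time. Each stays unemployed until the vacancy chain she triggers brings her a better job. How patient must they be to move the market?

A given worker who resigns first waits on the order of $n$ steps. Nevertheless, we prove that a common patience of $\sqrt{n\log n/2}$ steps is a sharp threshold. Below it, the workers' average rank stays asymptotically at its worst stable value. Above it, the market reaches the worker-optimal matching.

We also treat workers who have uniformly distributed utilities, weigh each resignation on its own, and discount at a common rate $r$ per step, where $n^{-3/2+c}\le r\le n^{-1/2-c}$. Resignations then stop at average rank $(1+o(1))\,rn^{3/2}\sqrt{2/\log n}$, whatever their order.

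Both results come from a description of the cycles in preferences (rotations). With high probability there are $(1+o(1))\sqrt{\pi n}\log n$ of them. Their lengths are asymptotically half-normal, and the longest has Gumbel fluctuations.

## 1 Introduction

Following Blum et al. (1997), vacancy chains have become the standard account of how a matching market recovers stability. Bonifacio et al. (2024) consider a chain that is started on purpose: a worker resigns and waits for a better offer. When all acceptable pairs are stable, they express her wait in terms of the cardinalities of certain cycles in preferences. In other markets their expression is a lower bound. Guiñazú et al. (2024) use this wait to give a condition on discount factors under which a stable matching is supported by a stationary equilibrium.

The reason to count these steps is to learn whether workers will resign, and hence which stable matchings can last. A formula for one chain does not settle this. It does not say how large the cycles are, and every resignation changes the waits of the other workers. In this paper we answer the question for the balanced market with uniformly random preferences. The stakes there are high. The workers' average rank of their employers is about $n/\log n$ in the firm-optimal matching and about $\log n$ in the worker-optimal one (Pittel, 1989).

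Our results are the following.

1. A given worker who resigns from the firm-optimal matching waits about $n$ times a standard exponential variable (Theorem 1).
2. The market has about $\sqrt{\pi n}\log n$ cycles, so this is the height of its lattice of stable matchings. We find the distribution of their lengths and the limit law of the longest (Theorem 2).
3. If every worker is willing to wait $\tau$ steps, the outcome has a sharp threshold at $\tau=\sqrt{n\log n/2}$, far below the wait in item 1. In the critical window the final average rank is a random power of $n$, and we find the law of the exponent (Theorem 3).
4. Suppose that workers have uniform utilities and a common discount rate, and weigh each resignation on its own. For rates in the range given in the abstract, the rate determines the final average rank up to a factor $1+o(1)$ (Theorem 4).

The proofs have two parts. First, we follow a vacancy chain across almost the whole lattice. We couple the lengths of all the cycles it closes to the jumps of a simple process driven by independent variables, with an error that does not accumulate. Second, each cycle is the only exposed cycle of exactly one stable matching. We count such matchings with a determinant. This controls the cycles that the coupling misses, and it rules out the resignations that could defeat the prediction in item 4.

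Several earlier works are close to ours. The chain is the "breakmarriage" operation of McVitie and Wilson (1971). Cycles were introduced by Irving and Leather (1986), and the algorithm of Section 3 is essentially that of Gusfield (1987). Knuth et al. (1990) and Pittel (1992) count the stable partners of one agent in a random market, and Theorem 1 is in the spirit of their work. Ashlagi et al. (2017) analyze a similar exploration in unbalanced markets. Ndiaye et al. (2020) show that about $\frac12\log n$ cycles, in expectation, are exposed at an end of the lattice. They deduce that this many agents, with no cost of waiting, can force their side's optimal matching. Oméro et al. (1997) found by simulation and heuristic arguments that cycle lengths are of order $\sqrt n$ and fit a Gaussian curve. Theorem 2 proves this, and we know of no earlier proof.

As for methods, Lemma 2 uses the integral of Knuth (1976) in the manner of Pittel (1989). Ashlagi et al. (2023) establish an exponential profile of the kind used there. The process in our coupling is a discrete version of the Rayleigh process, which describes loop-erased random walk on the complete graph (Evans et al., 2006; Schweinsberg, 2008).

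Section 2 sets up the model and Section 3 presents the algorithm. Section 4 states the main results, and Section 5 contains final remarks. The proofs are in Appendix A.

## 2 Model and preliminaries

There is a set $W$ of $n$ workers and a set $F$ of $n$ firms. Each agent strictly ranks the whole other side and finds everyone acceptable. A perfect matching is **stable** if no worker and firm prefer each other to their partners. We write $\mu\le\mu'$ if every worker weakly prefers $\mu'$ to $\mu$. The stable matchings form a lattice under this order, with least element $\mu_F$ and greatest element $\mu_W$.

Let $\mu$ be stable and let $\mu(w)\ne\mu_W(w)$. A **resignation** by $w$ leaves $\mu(w)$ vacant. In each step, the vacant firm hires its favorite among the workers who prefer it to their current job, and that worker's former firm becomes vacant. For this comparison, the job of $w$ is taken to be $\mu(w)$. The chain ends when $w$ is hired. We denote the number of hires by $T(\mu,w)$ and the resulting stable matching by $\nu(\mu,w)$. This is the process of Bonifacio et al. (2024), written without reduced preferences (see the proof of Lemma 1).

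### 2.1 Cycles in preferences

Given a stable $\mu$, the **successor** $\varphi_\mu(w)$ of $w$ is the favorite of the firm $\mu(w)$ among the workers who prefer $\mu(w)$ to their own firm, if there is one. A cycle $\sigma$ of the map $\varphi_\mu$ is said to be **exposed** in $\mu$. Its **length** $|\sigma|\ge2$ is its number of workers. To **eliminate** $\sigma$ is to move $\varphi_\mu(w)$ to $\mu(w)$ for each $w\in\sigma$.

A cycle is identified with the pairs that it breaks and forms. Thus its workers have the same jobs in all matchings that expose it. Let $\mathcal C$ be the set of cycles exposed in some stable matching.

We use the following theorem (Irving and Leather, 1986; Gusfield and Irving, 1989). There is a partial order $\preceq$ on $\mathcal C$ and an isomorphism $\mu\mapsto\mathcal C(\mu)$ from the lattice of stable matchings onto the lattice of down-sets of $\mathcal C$. The cycles exposed in $\mu$ are the minimal elements of $\mathcal C\setminus\mathcal C(\mu)$. Eliminating one of them, $\sigma$, gives the stable matching with down-set $\mathcal C(\mu)\cup\{\sigma\}$.

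In particular, only $\mu_W$ exposes no cycle. For $\sigma\in\mathcal C$, let $\mu^\sigma$ be the matching with down-set $\{\rho:\sigma\not\preceq\rho\}$. It is the greatest stable matching in which $\sigma$ has not been eliminated, and $\sigma$ is its only exposed cycle.

### 2.2 The random market

Let all $X_{wf}$ and $Y_{wf}$ be independent and uniform on $[0,1]$. They are the **losses** of $w$ and of $f$ from being matched together, and agents prefer smaller losses. Let $Q(\mu)$ be the average rank that workers give their employers, rank 1 being the best.

Logarithms are natural, and "whp" means with probability tending to 1 as $n\to\infty$. Pittel (1989) proved that whp

$$Q(\mu_F)=(1+o(1))\,n/\log n,\qquad Q(\mu_W)=(1+o(1))\log n. \tag{1}$$

## 3 Algorithm

The matchings along a vacancy chain are unstable. The algorithm in Table 1 records the same chain as a stable matching together with a path of pending moves.

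| | |
|---|---|
| **Input** | A stable matching $\mu$ and a worker $w$. Set $\mu_0=\mu$. The initial path is $(w)$. |
| **Step $m\ge1$** | Let the path be $(v_1,\dots,v_h)$. The *active* firm is $\mu_{m-1}(v_h)$. Let $u_m=\varphi_{\mu_{m-1}}(v_h)$, and halt if this is undefined. |
| *Push* | If $u_m$ is not on the path, append her. Set $\mu_m=\mu_{m-1}$ and $\ell_m=0$. |
| *Cut at position $j$* | If $u_m=v_j$, eliminate the cycle $(v_j,\dots,v_h)$ to get $\mu_m$, and set $\ell_m=h-j+1$. The new path is $(v_1,\dots,v_j)$ if $j=1$ or if $v_j$ prefers $\mu_m(v_{j-1})$ to $\mu_m(v_j)$. Otherwise it is $(v_1,\dots,v_{j-1})$. |

*Table 1: The exploration from $(\mu,w)$.*

Workers only improve, so after each step every worker on the path is the successor of the one before her. The next lemma relates the exploration to the chain. Part (i) goes back to McVitie and Wilson (1971), and the lower bound on $T$ by cycle lengths is in Bonifacio et al. (2024).

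**Lemma 1.** *In any market, let $\mu$ be stable and $\mu(w)\ne\mu_W(w)$. Write $\nu=\nu(\mu,w)$, $T=T(\mu,w)$ and $\mathcal D=\mathcal C(\nu)\setminus\mathcal C(\mu)$.*

*(i) We have $\nu\le\lambda$ for every stable $\lambda\ge\mu$ with $\lambda(w)\ne\mu(w)$.*

*(ii) The exploration from $(\mu,w)$ makes a first cut at position 1, say at step $m$. Then $\mu_m=\nu$ and*
$$\sum_{\sigma\in\mathcal D}(|\sigma|-1)\le m-|\mathcal D|<T\le m\le\sum_{\sigma\in\mathcal D}(|\sigma|+1).$$
*In particular, $|\sigma|\le T$ for each $\sigma\in\mathcal D$.*

*(iii) If $w$ belongs to a cycle $\sigma$ exposed in $\mu$, then $\mathcal D=\{\sigma\}$ and $T=|\sigma|$.*

A resignation is **$\tau$-feasible** if $T(\mu,w)\le\tau$. In a sequence of resignations, each starts from the stable matching produced by the previous one. The sequence is **maximal** if it cannot be extended.

**Proposition 1.** *In any market, all maximal sequences of $\tau$-feasible resignations from $\mu_F$ end at the same matching $\mu[\tau]$. Its down-set consists of the cycles $\rho$ such that $|\sigma|\le\tau$ for every $\sigma\preceq\rho$.*

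**Example 1.** Take the following market from Bonifacio et al. (2024), with each list completed arbitrarily at the bottom.

$$\begin{array}{ll}
f_1:w_1,w_2,w_3,w_4\qquad & w_1:f_2,f_4,f_1\\
f_2:w_2,w_1 & w_2:f_3,f_1,f_2\\
f_3:w_3,w_2 & w_3:f_4,f_1,f_3\\
f_4:w_4,w_1,w_3 & w_4:f_1,f_4
\end{array}$$

The exploration from $(\mu_F,w_4)$ finds $w_1,w_2,w_1,w_3,w_2,w_3,w_4$. Steps 3, 6 and 7 eliminate the three cycles of the market, each of length 2. Step 6 is not a hire, because $w_3$ already has a better offer from $f_4$. So $T(\mu_F,w_4)=6$. Yet $\mu[2]=\mu_W$, since $w_1$, $w_2$ and $w_4$ can resign in turn and wait two steps each. $\Diamond$

## 4 Counting steps in a large market

From now on the market is random. Subsection 4.1 concerns single chains and cycles, and Subsection 4.2 concerns the outcome of repeated resignations. We write $\mathcal E$ for an exponential variable of mean 1, and set

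$$\tau_n=\sqrt{\tfrac12\,n\log n}.$$

### 4.1 Chains and cycles

**Theorem 1.** *Fix a worker $w$. Whp $\mu_F(w)\neq\mu_W(w)$, and $T(\mu_F,w)/n$ converges in distribution to $\mathcal E$.*

By Lemma 1(iii), a worker on an exposed cycle waits only for the length of that cycle. These lengths are much smaller than $n$.

**Theorem 2.** *(i) For each fixed $a\ge0$,*
$$\frac{\#\{\sigma\in\mathcal C:|\sigma|>a\sqrt n\}}{\sqrt n\,\log n}\longrightarrow 2\int_a^\infty e^{-u^2}\,du\quad\text{in probability}.$$
*In particular, $|\mathcal C|=(1+o(1))\sqrt{\pi n}\,\log n$ whp.*

*(ii) Let $L$ be the length of the longest cycle. For each fixed real $z$,*
$$\mathbb P\Big(L^2/n-\tfrac12\log(2n\log n)\le z\Big)\longrightarrow\exp(-e^{-z}).$$
*In particular, $L=(1+o(1))\tau_n$ whp.*

### 4.2 Where resignations stop

**Theorem 3.** *Fix $\eta\in(0,1)$, and let $\tau=\tau(n)$.*

*(i) If $\tau\le(1-\eta)\tau_n$, then whp $Q(\mu[\tau])=(1+o(1))\,n/\log n$.*

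*(ii) If $\tau\ge(1+\eta)\tau_n$, then whp $\mu[\tau]=\mu_W$.*

*(iii) If $\tau^2/n-\frac12\log(2n\log n)\to z\in\mathbb R$, then $\mathbb P(\mu[\tau]=\mu_W)\to\exp(-e^{-z})$, and*
$$\frac{\log Q(\mu[\tau])}{\log n}\longrightarrow\max\{0,\,1-e^{z}\mathcal E\}\quad\text{in distribution}.$$

Now let the willingness to wait depend on the gain. Worker $w$ receives $1-X_{wf}$ per step while employed by $f$, and $0$ while unemployed. All workers have discount factor $e^{-r}$. A resignation is **profitable** if

$$e^{-rT(\mu,w)}\,(1-X_{w\nu(w)})>1-X_{w\mu(w)},\qquad\text{where }\nu=\nu(\mu,w).$$

This is the comparison used by Guiñazú et al. (2024).

**Theorem 4.** *Fix $c,\eta>0$, suppose that $n^{-3/2+c}\le r\le n^{-1/2-c}$, and let*
$$Q^*=r\,n^{3/2}\sqrt{2/\log n}.$$
*The following hold whp.*

*(i) Every stable matching with $Q(\mu)\ge(1+\eta)Q^*$ admits a profitable resignation.*

*(ii) Every matching reached from $\mu_F$ by profitable resignations has $Q(\mu)\ge(1-\eta)Q^*$.*

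*Hence whp all maximal sequences of profitable resignations from $\mu_F$ end at average rank $(1+o(1))Q^*$.*

So, to first order, $Q^*$ is the worst average rank at which a stable matching can withstand resignations. A rate $r=n^{-\alpha}$ with $1/2<\alpha<3/2$ selects average rank $n^{3/2-\alpha+o(1)}$. Every exponent strictly between those of $\mu_W$ and $\mu_F$ arises in this way.

## 5 Final remarks

In a large balanced market, the progress of the workers is limited by a few unusually long cycles. The wait of a typical worker is a poor guide, because the workers on exposed cycles wait far less and their resignations expose further cycles.

Three restrictions should be kept in mind. First, as in Bonifacio et al. (2024), time counts hires, so refused offers take no time, and only one chain runs at once. Second, balance matters. With unequal sides, all stable matchings give nearly the same average rank (Ashlagi et al., 2017). Third, in Theorem 4 a worker compares resigning with keeping her job forever. A forward-looking worker might prefer that another member of her cycle bear the unemployment. We leave that game open.

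## A Proofs

### A.1 Arbitrary markets

*Proof of Lemma 1.* (i) We show by induction that no worker ever holds a job better than her job in $\lambda$. Let $f$ be vacant. The job of $\lambda(f)$ is not $f$. (If $\lambda(f)=w$, this is the assumption $\lambda(w)\ne\mu(w)$.) So $\lambda(f)$ prefers $f$ to her job, and $f$ hires some $v$ whom it likes at least as much as $\lambda(f)$. Since $\lambda$ is stable, $v$ does not prefer $f$ to $\lambda(v)$.

Taking $\lambda=\mu_W$ shows that the vacant firm can always hire. It also shows, with the stability of $\mu$, that each hire is a pair of the reduced profile of Bonifacio et al. (2024). The chain ends because each hire improves a worker.

(ii) To the state with matching $\mu_i$ and path $(v_1,\dots,v_h)$, associate the following configuration. Each $v_{l+1}$ has moved to $\mu_i(v_l)$, the worker $w$ is unemployed, and the active firm $f$ is vacant. Initially this is the start of the chain. Anyone who prefers $f$ to her job in the configuration also prefers it to her job in $\mu_i$. Hence the chain hires $u_{i+1}$ whenever she is willing.

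A push is therefore a hire. So is a cut that removes $v_j$ from the path, which leaves $\mu_i(v_{j-1})$ vacant. A cut at $j>1$ that keeps $v_j$ does not change the configuration. A cut at position 1 is the final hire. The exploration cannot halt earlier, since the vacant firm can always hire, and it makes finitely many cuts.

Thus $\mu_m=\nu$, there are $|\mathcal D|$ cuts, and $m-|\mathcal D|<T\le m$. The path has one worker at times $0$ and $m$, and eliminating $\sigma$ shortens it by $|\sigma|-1$ or $|\sigma|$. So the number $m-|\mathcal D|$ of pushes lies between $\sum(|\sigma|-1)$ and $\sum|\sigma|$.

(iii) The exploration makes $|\sigma|-1$ pushes and then cuts at position 1. $\square$

*Proof of Proposition 1.* Let $\mathcal C_\tau$ be the stated down-set. By Lemma 1(ii), feasible resignations eliminate only cycles of length at most $\tau$, so $\mathcal C(\mu)\subseteq\mathcal C_\tau$ throughout. If the inclusion is strict, a minimal element of the difference is exposed. By Lemma 1(iii), any of its workers has a feasible resignation. $\square$

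### A.2 Properties of all stable matchings

Throughout, $n$ is large, and $\tilde O(\cdot)$ hides a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Put

$$b=\lceil\sqrt n\log n\rceil,\qquad\theta=(\log^2n)/n.$$

For a matching $\mu$, let $x_w$ and $y_f$ be the losses of the agents. Set
$$s=s(\mu)=\sum_w x_w,\qquad t=\sum_f y_f,\qquad p_w=x_w/s,\qquad q_f=y_f/t.$$
We call $p_w$ the *weight* of $w$ and write $p(U)=\sum_{w\in U}p_w$.

By Chernoff's bound, the following holds whp for every agent and every $u\in[0,1]$:

$$\#\{\text{partners giving loss at most }u\}=nu+O(\sqrt{nu}\log n+\log^2n). \tag{2}$$

By Cauchy–Schwarz, $Q(\mu)=s+O(\sqrt s\log n+\log^2n)$ for every $\mu$. We may therefore work with $s$ in place of $Q$. By (1), whp $s(\mu_F)\sim n/\log n$ and $s(\mu_W)=O(\log^2n)$.

Call $\mu$ **regular** if it satisfies the following conditions.

- (R1) $n/2\le st\le2n$.
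- (R2) All $p_w$ and $q_f$ are at most $5(\log n)/n$.
- (R3) $|n\sum_wp_w^2-2|\le n^{-1/3}$.
- (R4) $\#\{w:np_w>a\}=(1\pm n^{-1/10})\,ne^{-a}$ for $0\le a\le\frac34\log n$.

**Lemma 2.** *Whp every stable matching is regular. For $S\ge1$, the expected number of regular stable matchings with $s\le S$ is $O(n\log(2S))$.*

*Proof.* Label the agents so that $\mu$ matches worker $i$ with firm $i$. Given $x$ and $y$, it is stable with probability
$$\prod_{i\ne j}(1-x_iy_j)\le\exp\Big(-st+\sum_ix_iy_i\Big).$$
Change variables to $s$, $v=st$, $p$ and $q$, and sum over the $n!$ matchings. The expected number of stable matchings with a property $A$ of $(x,y)$ is at most

$$n\iint_{v/n\le s\le n}\mathbb E\big[e^{\Sigma}\mathbf 1_A\big]\,\frac{v^{n-1}e^{-v}}{(n-1)!}\,dv\,\frac{ds}s,\qquad\Sigma=\sum_i\min(1,vp_iq_i).$$

Here $p$ and $q$ are independent and uniform on the simplex. Since $\Sigma\le\sum\sqrt{vp_iq_i}\le\sqrt v$, the range $v\notin[n/2,2n]$ contributes a negligible amount.

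In the remaining range, $s\ge1/2$. Write $p_i=\mathcal E_i/\sum_j\mathcal E_j$ and $q_i=\mathcal E_i'/\sum_j\mathcal E_j'$ with independent exponentials. Both sums exceed $n/2$ except with probability $e^{-\Omega(n)}$. Hence
$$\mathbb Ee^{2\Sigma}\le\big(\mathbb Ee^{2\min(1,8\mathcal E\mathcal E'/n)}\big)^n+e^{2\sqrt{2n}-\Omega(n)}=O(1).$$
If $A$ depends only on $(p,q)$, Cauchy–Schwarz now bounds the contribution of $s\le S$ by $O(n\log(2S)\,\mathbb P(A)^{1/2})$. This gives the second assertion.

Condition (R2) fails with probability at most $2n(1-5\log n/n)^{n-1}=O(n^{-4})$. By bounds on high moments, $\sum\mathcal E_i=n\pm n^{0.6}$ and $\sum\mathcal E_i^2=2n\pm n^{0.6}$ except with negligible probability. This gives (R3). It also gives (R4), by Chernoff's bound for $\#\{i:\mathcal E_i>a\}$ on a grid of mesh $1/n$. So the expected number of irregular stable matchings is $\tilde O(1/n)$. $\square$

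Let $\mathbb P^*$ denote probability given that $\mu$ is stable and given regular values of $(x,y)$. Keep the labels of the last proof. Under $\mathbb P^*$, the pairs $(X_{ji},Y_{ji})$ with $j\ne i$ are independent. Each is uniform on the unit square minus $[0,x_j)\times[0,y_i)$. We call the pairs that involve firm $i$ its *row*.

The successor $\varphi(i)$ depends only on row $i$, so the successors are independent. Given $\varphi$, the losses $X_{\varphi(i)i}$ are independent and uniform on $(0,x_{\varphi(i)})$.

Let $P_{ij}=\mathbb P^*(\varphi(i)=j)$. Let $d(U)$ be the $\mathbb P^*$-probability that no cycle of $\varphi$ lies inside $U\subseteq W$. Since only $\mu_W$ exposes no cycle, Lemma 2 gives

$$\mathbb E\sum_{\mu\text{ stable, regular}}1=O(n\log n),\qquad\mathbb E\sum_{\mu\text{ stable, regular}}d(W)\le1. \tag{3}$$

In particular, an event whose $\mathbb P^*$-probability is uniformly negligible occurs whp for no stable matching.

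Finally, let $I_1,I_2,\dots$ be independent workers with law $p$. Let $\beta_k$ be the probability that $I_1,\dots,I_k$ are distinct.

**Lemma 3.** *Uniformly over regular $(x,y)$:*

*(i) $P_{ij}\le(1+O(\theta))\,p_j$;*

*(ii) $d(U)=O\big(d(W)+p(W\setminus U)+\theta\big)$ for every $U$;*

*(iii) $\beta_k\le e^{-k(k-1)/(2n)}$ for all $k$, and $\beta_k\le3e^{-k^2/n}$ for $k\le b$.*

*Proof.* For $u\ge y_i$, the probability that no worker who prefers firm $i$ gives it loss at most $u$ is

$$G_i(u)=\prod_{l\ne i}\frac{1-x_lu}{1-x_ly_i}\le e^{-(s-x_i)(u-y_i)}. \tag{4}$$

For $j\ne i$ we have $x_jy_i=O(\theta)$, and

$$P_{ij}=x_j\int_{y_i}^1\frac{G_i(u)}{1-x_ju}\,du,\qquad\frac{G_i(u)}{1-x_ju}\le2e^{-s(u-y_i)/2}. \tag{5}$$

Put $a_i=s\int_{y_i}^1G_i(u)\,du$, so that $a_i\le1/(1-p_i)$. Put $\Gamma_{ij}=P_{ij}-a_ip_j$ for $j\ne i$, and $\Gamma_{ii}=0$. Since $sy_i\le10\log n$,
$$0\le\Gamma_{ij}\le2x_j^2\int_{y_i}^\infty ue^{-s(u-y_i)/2}du=p_j^2(4sy_i+8)=O(\theta p_j).$$
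This proves (i).

Distinct cycles of a map are disjoint. Inclusion–exclusion over families of cycles therefore gives $d(U)=\det(\mathrm{Id}-P)_U$, the principal minor on $U$. On $U$ write
$$\mathrm{Id}-P=M-ap^{\mathsf T},\qquad M=\mathrm{Id}+\operatorname{diag}(a_ip_i)-\Gamma.$$
The matrix $M-\mathrm{Id}$ has trace in $[0,2]$ and absolute row sums $O(\theta)$. Hence $\log\det M=\operatorname{tr}(M-\mathrm{Id})+O(n\theta^2)=O(1)$, and
$$d(U)=\det M\,(1-p^{\mathsf T}M^{-1}a)=e^{O(1)}\Big(1-\sum_{i\in U}a_ip_i+O(\theta)\Big).$$
Comparing this with the same formula for $W$ proves (ii).

The first bound in (iii) follows from Maclaurin's inequality. For the second, take a Poisson number of samples with mean $k$. This number is at most $k$ with probability at least $1/2$, so
$$\tfrac12\beta_k\le\prod_je^{-kp_j}(1+kp_j)\le\exp\Big(-\tfrac{k^2}2\sum p_j^2+\tfrac{k^3}3\sum p_j^3\Big)=e^{-k^2/n+o(1)}.\qquad\square$$

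**Lemma 4.** *Fix $\eta\in(0,1)$ and put $g_k=k\log n/(2(1+\eta)\tau_n)$. Whp every stable $\mu$ has the following properties.*

*(i) No exposed cycle is longer than $b$.*

*(ii) Each exposed cycle with $|\sigma|\ge n^{1/3}$ has $p(\sigma)=(2+O(n^{-1/8}))|\sigma|/n$.*

*(iii) If $s\ge2\log^2n$, every worker $w$ has a successor $v$, and $Y_{v\mu(w)}\le2(\log^2n)/s$.*

*(iv) Suppose that $\mu\ne\mu_W$ and that no exposed cycle is longer than $(1+\eta/2)\tau_n$. Then eliminating some exposed cycle $\sigma$ lowers the loss of one of its workers by more than $g_{|\sigma|}\,s/n$.*

*Proof.* By Lemma 3(i), the $\mathbb P^*$-expected number of $k$-cycles with a given property is at most $e^{O(k\theta)}/k$ times the probability that $I_1,\dots,I_k$ are distinct and have that property. We combine this with (3).

(i) For $k>b$ the bound is at most $e^{-k^2/(3n)}$, which is negligible.

(ii) The variable $np_{I_1}$ lies in $[0,5\log n]$ and has mean $2\pm n^{-1/3}$. Apply Hoeffding's inequality for $n^{1/3}\le k\le b$.

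(iii) Take $u=2(\log^2n)/s$ in (4), and recall that $sy_i\le10\log n$.

(iv) Call a cycle of length $k\le(1+\eta/2)\tau_n$ *poor* if it has no such worker. Let $\zeta$ be $np_{I_1}$ times an independent uniform variable on $[0,1]$. The expected number of poor $k$-cycles is at most $2\,\mathbb P(\zeta\le g_k)^k$. Using (R4), for $0\le g\le\frac12\log n$ we have
$$\mathbb P(\zeta\le g)=\sum_j\min(p_j,g/n)\le g,\qquad\mathbb P(\zeta>g)=\frac1n\sum_j(np_j-g)_+\ge\tfrac13e^{-g}.$$

By the first bound, the lengths $3\le k<\log^2n$ contribute $\tilde O(n^{-3/2})$. By the second, larger lengths contribute a negligible amount. Indeed, $g_k\le1$ when $k\le\sqrt{n/\log n}$, and $g_k\le(\frac12-\Omega(1))\log n$ throughout.

Two poor 2-cycles occur with probability $\tilde O(n^{-2})$. By Lemma 3(ii), a poor 2-cycle is the only cycle with probability $\tilde O(1/n)(d(W)+\theta)$. So, by (3), the expected number of regular stable $\mu\ne\mu_W$ whose exposed cycles are all poor is $\tilde O(n^{-1/2})$. $\square$

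The total loss of the workers of $\sigma$ is the same in all matchings that expose $\sigma$. Lemma 4(ii) therefore gives, whp and uniformly,

$$s(\mu)=(1+o(1))\,s(\mu^\sigma)\quad\text{whenever }\mu\text{ exposes }\sigma\text{ and }|\sigma|\ge n^{1/3}. \tag{6}$$

**Lemma 5.** *Fix $\varepsilon>0$. For $2\le k\le b$, the expected number of $k$-cycles $\sigma$ such that $\mu^\sigma$ is regular and $s(\mu^\sigma)\le n^{2\varepsilon}$ is at most*
$$Ce^{-k^2/n}\big(\varepsilon\log n+(\log^3n)/k\big),$$
*where $C$ is an absolute constant.*

*Proof.* It suffices to count stable matchings with exactly one exposed cycle, of length $k$. The $\mathbb P^*$-probability that a given $\sigma$ is the only cycle equals $d(W\setminus\sigma)$ times the product of the $P_{ij}$ along $\sigma$. By Lemma 3, the sum over $\sigma$ is at most a constant times
$$\frac1k\,\mathbb E\Big[d(W)+\theta+\sum_{l\le k}p_{I_l};\ I_1,\dots,I_k\text{ distinct}\Big]\le\beta_{k-1}\Big(\frac{d(W)+\theta}k+\sum_jp_j^2\Big).$$
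Now use $\sum p_j^2\le3/n$, Lemma 3(iii), Lemma 2 with $S=n^{2\varepsilon}$, and (3). $\square$

### A.3 The coupling

Let $V_m$, $m\in\mathbb Z$, be independent and uniform on $[0,n/2]$. Define

$$Z_m=\min\Big\{b,\ \min_{0\le i<b}(V_{m-i}+i)\Big\},\qquad D_m=Z_{m-1}+1-V_m,\qquad\psi(k)=\frac2n\int_k^\infty e^{-z^2/n}dz.$$

Note that $\psi(k)\sim e^{-k^2/n}/k$ when $k/\sqrt n\to\infty$.

**Lemma 6.** *Let $-\sqrt n/\log n\le k\le\sqrt{n\log n}$. Let $J$ be an interval of at most $n\log n$ integers, and let $A=\#\{m\in J:D_m>k\}$.*

*(i) $\mathbb P(D_m>k)\sim\psi(k)$.*

*(ii) If $|J|\psi(k)\ge n^{\Omega(1)}$, then $A/(|J|\psi(k))\to1$ in probability.*

*(iii) If $k\sim\tau_n$ and $|J|\psi(k)\to\Lambda<\infty$, then $\mathbb P(A=0)\to e^{-\Lambda}$.*

*Proof.* Uniformly for $0\le z<b$,
$$\mathbb P(Z_m>z)=\prod_{0\le i<z}\big(1-2(z-i)/n\big)=(1+o(1))e^{-z^2/n}. \tag{7}$$
Integrating over $V_m$ gives (i).

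Write $A_m=\{D_m>k\}$. This event depends only on $V_{m-b},\dots,V_m$, and it forces $V_m\le2b$. So $\mathbb P(A_m\cap A_{m'})\le\mathbb P(A_m)\,4b/n$ for $m<m'$. Hence $\operatorname{Var}A=\tilde O(\mathbb EA)$, which gives (ii).

For (iii), suppose that $A_m$ and $A_{m'}$ both occur, with $m<m'\le m+b$. There are two cases.

**Case 1: $V_m>k/2$.** Then $Z_{m-1}>3k/2-1$, and $V_m,V_{m'}\le2b$. This has probability $\tilde O(1/n)\,e^{-9k^2/(4n)}$.

**Case 2: $V_m\le k/2$.** Since $k-1<Z_{m'-1}\le V_m+m'-1-m$, we have $m'-m>k/2$. For $0\le i\le k/2-1$ we need $V_{m'-1-i}>k-1-i$, and we need $V_{m'}\le2b$. These conditions are independent of $A_m$ and have probability $\tilde O(n^{-1/2})\,e^{-3k^2/(4n)}$.

Thus $\mathbb P(A_m\cap A_{m'})=\tilde O(1/n)\,e^{-7k^2/(4n)}\le n^{-15/8+o(1)}$. By Arratia et al. (1989, Theorem 1),
$$|\mathbb P(A=0)-e^{-\mathbb EA}|\le\sum_{|m-m'|\le b}\mathbb P(A_m)\mathbb P(A_{m'})+\sum_{0<|m-m'|\le b}\mathbb P(A_m\cap A_{m'}),$$
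where $m,m'\in J$. The right side is at most $n^{-3/8+o(1)}$. $\square$

Fix $\varepsilon\in(0,1/10)$, and put
$$\gamma=\varepsilon/4,\qquad\Delta=n^{1/2-\gamma/3},\qquad N=\lfloor(1-2\varepsilon)n\log n\rfloor.$$
Run the exploration from $(\mu_F,w)$ for a fixed worker $w$. Let $H_m$ be the number of workers on the path after step $m$. Let $s_m$ and $p_m(\cdot)$ be the total loss and the weights of $\mu_m$.

**Proposition 2.** *The exploration can be coupled with $(V_m)$ so that whp it lasts at least $N$ steps and the following hold.*

*(i) Uniformly for $m\le N$, $s_m=(1+o(1))\,e^{-m/n}\,n/\log n$.*

*(ii) For all $k\ge0$ and $1\le m\le N$, $\ell_m>k$ implies $D_m>k-2\Delta$. If also $m>b$, then $D_m>k+2\Delta$ implies $\ell_m>k$.*

*Proof.* **Step 1: revealing the preferences.** Compute $\mu_F$ by deferred acceptance. Reveal only the names that each firm reads from its list and the corresponding values of $X$.

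In each later step, the active firm resumes reading until it meets a worker who prefers it to her job. No worker whom it read earlier is still willing, so this finds $u_m$. For a pending pair $(v_{l+1},\mu_m(v_l))$, reveal only that its $X$-value is below the worker's current loss. Reveal the value itself when the pair is matched or dropped.

Let $\mathcal F_m$ be the information after step $m$. Given $\mathcal F_m$, the unread parts of the lists are uniformly ordered and the unread $X$-values are uniform. The pending values are uniform below the current losses. All of these are independent.

Let $\kappa$ be the first time $m$ at which one of the following happens:

- $m=N$;
- $s_m<n^\varepsilon$ or $H_m>2b$;
- the weights $p_m$ violate (R2) or (R3);
- some firm has read more than $n^{1-2\gamma}$ names.

This is a stopping time. By Lemma 4(iii), whp no step $m\le\kappa$ halts.

Let $m<\kappa$, and let $R$ be the set already read by the firm active in step $m+1$. A worker in $R$ cannot be $u_{m+1}$. Order the other workers by independent uniform labels. For $v\notin R$ this gives

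$$\mathbb P(u_{m+1}=v\mid\mathcal F_m)=x_v\int_0^1\prod_{l\notin R\cup\{v\}}(1-x_lu)\,du=(1+O(n^{-\gamma}))\,p_m(v). \tag{8}$$

Indeed, the product lies between $(1-u)^{s_m}$ and $\exp(-us_m(1-p_m(R)-p_m(v)))$, and $p_m(R)=\tilde O(n^{-2\gamma})$.

**Step 2: concentration.** Whp the following hold for all intervals $J\subseteq[1,\kappa]$ of steps, all intervals $I$ of positions, and all firms $f$.

(a) $\sum_{i\in J}np_{i-1}(u_i)=2|J|+\tilde O(\sqrt{|J|}+|J|n^{-\gamma})$.

(b) The number of steps in $J$ that cut at a position in $I$ is $\tilde O(1+|I||J|/n)$.

(c) Suppose that all steps in $J$ are pushes. At any time before $\kappa$, the firm $f$ has read $\tilde O(1+|J|n^{-2\gamma})$ of the workers $u_i$, $i\in J$.

(d) If step $m\le\kappa$ eliminates $\sigma$, then $1-s_m/s_{m-1}=p_{m-1}(\sigma)/2+\tilde O(\sqrt{\ell_m}/n)$.

There are polynomially many statements, so it suffices that each fails with negligible probability.

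For (a), the terms are $O(\log n)$. By (8) and (R3), their conditional means are $2+O(n^{-\gamma})$. Apply Azuma's inequality.

For (b), each step has conditional probability at most $6|I|(\log n)/n$ of being counted. Compare with a binomial variable.

For (c), distinguish when $f$ reads $u_i$. It has read her before step $i$ with conditional probability $\tilde O(n^{-2\gamma})$, by (8). It reads her during step $i$ for at most one $i\in J$, since consecutive pushes have distinct active firms. Finally, each of its first $n^{1-2\gamma}$ names has conditional probability at most $2|J|/n$ of being a previously found $u_i$ with $i\in J$. Two binomial comparisons give (c).

For (d), the new losses on $\sigma$ are independent and uniform below the old ones. Apply Hoeffding's inequality.

Put $B=\lceil n^{1-\gamma}\rceil$. Eliminating $\sigma$ shortens the path by at least $|\sigma|/2$. So the cycles eliminated in $2B$ consecutive steps before $\kappa$ have total length $O(B)$. Over those steps, $s_m$ therefore changes by a factor $1+\tilde O(n^{-\gamma})$.

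**Step 3: recent parts of the path.** Let $m<\kappa$, and let $I\subseteq[1,H_m]$ be an interval of positions. Write $p_m(I)$ for the weight of the workers in these positions. Write $\pi_m(I)$ for the conditional probability that step $m+1$ cuts at a position in $I$. Call $I$ *recent* if $H_{m'}<\min I$ for some $m'\in[m-2B,m]$. We claim that for recent $I$,

$$np_m(I)\ \text{ and }\ n\pi_m(I)\ \text{ both equal }\ 2|I|+\tilde O\big(\sqrt{|I|}+|I|n^{-\gamma/2}\big). \tag{9}$$

Mark $j\in I$ if there was a cut at $j$ or $j+1$ during $(m',m]$. By (b), the number $K$ of marked positions is $\tilde O(1+|I|n^{-\gamma})$.

Let $j\in I$ be unmarked, and let $t_j\in(m',m]$ be the last step that pushed a worker to position $j$. That worker is still there, with the same job. If $j+1\in I$, then step $t_j+1$ was a push, since a cut would have removed position $j$. Position $j+1$ has not been vacated since, because $j$ is unmarked. Hence $t_{j+1}=t_j+1$.

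The unmarked positions thus form at most $K+1$ runs, each filled by consecutive pushes. Apply (a) to each run, use the bound on the change in $s_m$, and bound the marked weights by (R2). By Cauchy–Schwarz and $K\le|I|$,
$$np_m(I)=2|I|+\tilde O\big(\sqrt{(K+1)|I|}+|I|n^{-\gamma}\big).$$
This is (9) for $p_m$. By (c), the active firm has read only $\tilde O(K+1+|I|n^{-2\gamma})$ of the workers in $I$. So (8) gives (9) for $\pi_m$.

**Step 4: almost all of the path is recent.** Split time into blocks $[iB,(i+1)B)$. Let $h_i$ be the minimum of $H$ over block $i$, so that $h_0=1$. Put $h^*=\lceil n^{2\gamma}\rceil$.

While $H_m>h_i+h^*$ in block $i+1$, the interval $(h_i,h_i+h^*]$ is recent. By (9), the next step cuts there with conditional probability at least $h^*/n$. The probability that this lower bound holds for $B-1$ consecutive steps and no such cut occurs is at most $(1-h^*/n)^{B-1}$, which is negligible.

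So whp $h_{i+1}\le h_i+h^*$ for all blocks completed before $\kappa$. There are $\tilde O(n^\gamma)$ blocks, whence $h_i=\tilde O(n^{3\gamma})$.

Positions above $h_i$ are recent throughout block $i+1$, and positions above 1 are recent throughout block 0. Apply (9) to these positions, and (R2) to the rest. Since $H_m\le2b$, for every $m<\kappa$ and every interval $I\subseteq[1,H_m]$ we get

$$\big|np_m(I)-2|I|\big|\le\Delta,\qquad\big|n\pi_m(I)-2|I|\big|\le\Delta. \tag{10}$$

**Step 5: the coupling.** Using auxiliary randomness, choose $V_m$ uniform on $[0,n/2]$ given the past, in such a way that for each $j\le H_{m-1}$,

$$\text{step }m\text{ cuts at a position at most }j\iff2V_m/n\le\pi_{m-1}([1,j]). \tag{11}$$

For $m\le0$ and $m>\kappa$, choose $V_m$ independently of everything else. The $V_m$ are then independent of each other and of $\mathcal F_0$.

By (10), a cut at $j$ has $|V_m-j|\le\Delta/2+1$, and a push has $V_m>H_{m-1}-\Delta/2$. In both cases,
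$$H_m=\min\{H_{m-1}+1,\ V_m'\}\quad\text{for some }V_m'\text{ with }|V_m'-V_m|\le\Delta/2+2.$$
Iterating this identity shows that $H_m$ is within $\Delta/2+2$ of
$$\min\Big\{m+1,\ \min_{0\le i<m}(V_{m-i}+i)\Big\}.$$

By (7), whp $Z_m<b$ for all $0\le m\le N$. The last minimum then equals $Z_m$ for $m\ge b$, and it is at most $Z_m+1$ for $m<b$.

A cut at $j$ has $\ell_m=H_{m-1}+1-j$. So every cut satisfies $\ell_m\le D_m+2\Delta$. For $m>b$, cuts also satisfy $\ell_m\ge D_m-2\Delta$, and pushes satisfy $D_m\le2\Delta$. This proves (ii) up to time $\kappa$, and it shows that $H_\kappa<2b$.

**Step 6: the decay of $s_m$.** By (b), there are $\tilde O(\sqrt n)$ cuts up to time $\kappa$. Counting the changes in the length of the path gives $\sum_{i\le m}\ell_i=m+\tilde O(\sqrt n)$. By (d) and (10), a cut at step $i$ lowers $\log s$ by $(\ell_i+O(\Delta))/n$. Hence, for $m\le\kappa$,
$$\log(s_0/s_m)=m/n+\tilde O(\Delta/\sqrt n)=m/n+o(1).$$
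This proves (i) up to time $\kappa$, and it gives $s_\kappa>n^\varepsilon$.

Whp $\mu_\kappa$ is regular. No firm has read beyond the successor of its employee in $\mu_\kappa$. By Lemma 4(iii) and (2), each firm has therefore read $\tilde O(n^{1-\varepsilon})$ names, which is less than $n^{1-2\gamma}$. The only remaining reason to stop is $\kappa=N$. $\square$

### A.4 The main theorems

*Proof of Theorem 1.* Let $\xi=np_0(w)$. By (R4) and the symmetry among workers, $\xi$ converges in distribution to $\mathcal E$. Let $m^*$ be the first step that cuts at position 1, and fix $a>0$.

For $m<\min(m^*,an)$, (8) and Proposition 2(i) give $\pi_m(\{1\})=(1+o(1))\,\xi e^{m/n}/n$. The exception is when the active firm has already read $w$, in which case $\pi_m(\{1\})=0$.

Whp there are only $o(n)$ exceptional steps. Indeed, whp at most $2n^{1-2\gamma}$ firms have $w$ among their first $n^{1-2\gamma}$ names. As long as at most that many firms have read $w$, a push makes one of them active with conditional probability $\tilde O(n^{-2\gamma})$. Only $\tilde O(\sqrt n)$ steps follow cuts.

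It follows that
$$\sum_{m<\min(m^*,an)}\big|\pi_m(\{1\})-\xi e^{m/n}/n\big|\longrightarrow0\quad\text{in probability}.$$
By (11), each term is the conditional probability that exactly one of two events occurs: a cut at position 1, and $2V_{m+1}/n\le\xi e^{m/n}/n$. So whp these events agree throughout the range of the sum. Since $(V_m)$ is independent of $\xi$,
$$\mathbb P(m^*>an)=\mathbb E\,e^{-\xi(e^a-1)}+o(1)\longrightarrow e^{-a}.$$
In particular, whp $m^*\le N$, and so $\mu_F(w)\ne\mu_W(w)$. Lemma 1(ii) gives $T(\mu_F,w)=m^*-\tilde O(\sqrt n)$. $\square$

In the remaining proofs we combine Proposition 2(ii) with Lemma 6. Two observations allow this. First, $\psi(k\pm2\Delta)\sim\psi(k)$ for $0\le k=O(\tau_n)$. Second, the expected number of $m\in[1,b]$ with $D_m>k-2\Delta$ is only $O(b\psi(k))$.

*Proof of Theorem 2.* Call a cycle *late* if it is not eliminated in the first $N$ steps. A late cycle has $\mu^\sigma\ge\mu_N$, so whp $s(\mu^\sigma)\le n^{2\varepsilon}$. By Lemmas 2 and 4(i), whp all late cycles are among those counted in Lemma 5.

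(i) By Lemma 6(ii), the number of cycles longer than $a\sqrt n$ that are not late is whp
$$(1+o(1))N\psi(a\sqrt n)=(1-2\varepsilon+o(1))\,2\sqrt n\log n\int_a^\infty e^{-u^2}du.$$
The sum of the bound in Lemma 5 over all $k$ is $O(\varepsilon\sqrt n\log n)$. Apply Markov's inequality and let $\varepsilon\to0$.

(ii) Suppose that $\tau^2/n-\frac12\log(2n\log n)\to z$. Then $\psi(\tau)\sim e^{-z}/(n\log n)$. Let $m_\tau$ be the first step with $\ell_m>\tau$. By Lemma 6(iii),

$$\mathbb P(m_\tau>an\log n)\longrightarrow\exp(-ae^{-z})\qquad(0<a\le1-2\varepsilon). \tag{12}$$

Also $\sum_{k>\tau}e^{-k^2/n}=O(e^{-z}/\log n)$. By Lemma 5, a late cycle longer than $\tau$ exists with probability $O(\varepsilon e^{-z})+o(1)$. Take $a=1-2\varepsilon$ and let $\varepsilon\to0$. This gives $\mathbb P(L\le\tau)\to\exp(-e^{-z})$. $\square$

*Proof of Theorem 3.* By Proposition 1, $\mu[\tau]=\mu_W$ exactly when $L\le\tau$. This gives (ii) and the first assertion of (iii).

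Suppose that $\tau\ge n^{1/3}$ and $m_\tau\le N$, and let $\sigma$ be the cycle eliminated at step $m_\tau$. Proposition 1 gives $\mu_{m_\tau-1}\le\mu[\tau]\le\mu^\sigma$. Both outer matchings expose $\sigma$. By (6) and Proposition 2(i),

$$s(\mu[\tau])=(1+o(1))\,e^{-m_\tau/n}\,n/\log n. \tag{13}$$

For (i), monotonicity lets us take $\tau=(1-\eta)\tau_n$. Then $\psi(\tau)\ge n^{-1+\eta/2-o(1)}$. By Lemma 6(ii), whp $m_\tau\le n^{1-\eta/4}$, and (13) applies.

For (iii), if $m_\tau\le N$ then (13) gives
$$\frac{\log Q(\mu[\tau])}{\log n}=1-\frac{m_\tau}{n\log n}+o(1).$$
Otherwise $\mu[\tau]\ge\mu_N$, and the ratio lies in $[0,2\varepsilon+o(1)]$. Use (12) and let $\varepsilon\to0$. $\square$

Theorem 4 needs one more lemma. A worker outside a long cycle might have so much to gain that she would wait for the cycle to be eliminated. We show that the chain of such a worker does not return to her quickly.

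Given a stable $\lambda$ and a worker $w$, call a firm $f$ *close* to $w$ if $X_{wf}<x_w$ and $Y_{wf}\le4(\log^2n)/s(\lambda)$.

**Lemma 7.** *Fix $\eta\in(0,1/10)$ and let $k=\lceil(1-\eta/2)\tau_n\rceil$. Whp there is no stable $\lambda$ and worker $w$ with all of the following properties.*

*(a) $np_w>(\frac12+\frac34\eta)\log n$ in $\lambda$.*

*(b) In the exploration from $(\lambda,w)$, the first $k$ steps are pushes, and some firm active in the first $b$ steps is close to $w$.*

*(c) One of the first $b$ steps is a cut, and $\lambda$ exposes exactly one cycle.*

*Proof.* Work under $\mathbb P^*$ for $\lambda$. By (R4), $O(n^{1/2-3\eta/4})$ workers satisfy (a). Fix one of them. Run $b$ steps of the exploration, revealing the whole row of each firm when it first becomes active. The other rows keep their law.

Each firm is close to $w$ with probability $O(p_w\log^2n)=\tilde O(1/n)$. For $j\ne w$, the event $\varphi(i)=j$ implies that $j$ is the favorite of firm $i$ among the willing workers other than $w$. The latter event is independent of whether firm $i$ is close. The estimate in (5), with the factor for $w$ omitted, bounds its probability by $4p_j$. Hence
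$$\mathbb P^*(\varphi(i)=j\text{ and firm }i\text{ is close})=\tilde O(p_j/n).$$

Sum over paths, using Lemma 3(i) for the other steps. The probability that the first $k$ steps are pushes and one of their active firms is close is $\tilde O(k/n)\beta_k$. Moreover, the first $k$ steps are pushes with probability at most $2\beta_k$, and each firm that first becomes active later is close with conditional probability $\tilde O(1/n)$. So (b) has probability
$$\tilde O(b/n)\,\beta_k=\tilde O(n^{-1+\eta/2}).$$

Let $U$ be the set of workers whose firms in $\lambda$ have not been active. The first cut closes a cycle of $\varphi_\lambda$ outside $U$. So (c) requires that no cycle lie inside $U$. By Lemma 3(ii), this has conditional probability $O(d(W))+\tilde O(n^{-1/2})$.

By (3), the expected number of pairs $(\lambda,w)$ with $\lambda$ regular and properties (a)–(c) is therefore
$$\tilde O\big(n^{1/2-3\eta/4}\cdot n^{-1+\eta/2}\cdot n^{1/2}\big)=\tilde O(n^{-\eta/4}).\qquad\square$$

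*Proof of Theorem 4.* We may assume that $\eta<1/10$. Since $\eta$ is arbitrary, it suffices to prove the statements for $s$ in place of $Q$, with $5\eta$ in place of $\eta$ in (ii). The definition of $Q^*$ reads

$$r=\frac{Q^*}n\cdot\frac{\log n}{2\tau_n}. \tag{14}$$

(i) Let $s(\mu)\ge(1+\eta)Q^*$, so that $\mu\ne\mu_W$. By Theorem 2(ii) and Lemma 4(iv), some exposed cycle $\sigma$ has a worker whose utility rises by more than $g_{|\sigma|}s(\mu)/n\ge r|\sigma|$. Utilities are at most 1, so her log-utility rises by at least as much. By Lemma 1(iii), her resignation takes $|\sigma|$ steps. It is therefore profitable.

(ii) Take $\varepsilon=c/6$, and let $k$ be as in Lemma 7. By Proposition 2(i), whp $(1-4\eta)Q^*\le s_{m-1}\le(1-3\eta)Q^*$ throughout a deterministic interval of $\Theta(n)$ steps $m\in(b,N]$. Since $n\psi(k)\ge n^{\Omega(1)}$, whp one of these steps eliminates a cycle $\sigma$ longer than $k$. Put $\lambda=\mu^\sigma$. By (6),

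$$(1-5\eta)Q^*\le s(\lambda)\le(1-2\eta)Q^*. \tag{15}$$

We show that no profitable resignation eliminates $\sigma$. Every reachable matching is then at most $\lambda$, which proves (ii).

Suppose that a profitable resignation by $w$ from $\mu$ eliminates $\sigma$, and write $T=T(\mu,w)$. Then $\mu\le\lambda$. Also $\lambda(w)=\mu(w)$, since otherwise Lemma 1(i) would give $\nu(\mu,w)\le\lambda$. By (R2) for $\lambda$, we have $x_w\le5Q^*(\log n)/n=o(1)$. Profitability therefore implies
$$rT<-\log(1-x_w)=(1+o(1))\,x_w.$$
By (14), this gives $T\le11\tau_n$. Since $T\ge|\sigma|>k$, it also gives, by (15),
$$\frac{nx_w}{s(\lambda)}\ge(1-o(1))\,\frac{1-\eta/2}{1-2\eta}\cdot\frac{\log n}2>\Big(\frac12+\frac34\eta\Big)\log n.$$
This is property (a) of Lemma 7.

By Lemma 1(i), $\nu(\lambda,w)\le\lambda\vee\nu(\mu,w)$. So each cycle that $w$ eliminates by resigning from $\lambda$ is one that she eliminates by resigning from $\mu$. Every cycle $\rho$ satisfies $|\rho|+1\le3(|\rho|-1)$. Lemma 1(ii) then shows that the exploration from $(\lambda,w)$ cuts at position 1 within $3T\le b$ steps.

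At most $b+1$ workers change jobs during these steps, so the total loss stays above $s(\lambda)/2$. By Lemma 4(iii), the firm active at that cut is close to $w$. Finally, $\sigma$ is the only cycle exposed in $\lambda$ and $|\sigma|>k$, so the first $k$ steps are pushes. Properties (b) and (c) hold as well, which contradicts Lemma 7. $\square$
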